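# Exact Lyapunov spectrum of critical eigenfunctions in the unitary Moshe–Neuberger–Shapiro model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint local structure of $k$ eigenfunctions with neighbouring energies in the critical unitary Moshe–Neuberger–Shapiro model. For any fixed coupling, energy and $k$, we prove that the eigenvalues of their normalized overlap matrix in a window of relative size $\ell$ scale as $\ell^{\gamma_1},\dots,\ell^{\gamma_k}$. The convergence is in probability, with the matrix size sent to infinity before $\ell\to0$. All the exponents are found in closed form, in terms of the polynomials orthogonal with respect to a Fermi function. The sum of the first $k$ exponents equals $k$ minus the number of levels expelled by a $k$-fold degenerate level. The exponents violate generalized parabolicity at every finite coupling.

---

Random matrices whose entries decay as a power of the distance are among the few tractable models of an Anderson critical point. The standard example is the power-law banded random matrix (PLBRM) ensemble [1]. Its solvable relative is the model of Moshe, Neuberger and Shapiro (MNS) [2]. Here a Hermitian $N\times N$ matrix $\mathcal H$ and a unitary matrix $U$ have the joint density

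$$
P(\mathcal H,U)\propto\exp\Big(-\mathrm{Tr}\,\mathcal H^2-h^2\,\mathrm{Tr}\,[U,\mathcal H][U,\mathcal H]^\dagger\Big),\qquad h=\frac N{2\pi b},\tag{1}
$$

with respect to the Lebesgue and Haar measures. Let $\zeta_i$ be the eigenvalues of $U$. In the eigenbasis of $U$, and at given $U$, the entries $\mathcal H_{i\ge j}$ are independent Gaussian variables with

$$
\langle|\mathcal H_{ij}|^2\rangle=\frac12\,\frac1{1+h^2|\zeta_i-\zeta_j|^2}.\tag{2}
$$

Thus MNS is a critical PLBRM whose sites $\zeta_i$ are placed at random on a ring [3]. Yevtushenko and Kravtsov [4] compared the densities of states of the two models at small $b$. The levels of MNS form a gas of free fermions at finite temperature [2,5], so the level compressibility $\chi$ is known at all $b$ [6]. The eigenfunctions of such ensembles have mostly been studied numerically and by expansions in $b$ or $1/b$ [7]. Bogomolny and Giraud [8] conjectured that one of their exponents, the information dimension, is fixed by the spectrum: $D_1=1-\chi$.

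A critical point has many more exponents. Eigenfunctions with close energies are locally almost proportional to each other, and their Slater determinants at nearby points scale with new powers of the system size. This is called generalized multifractality [9,10]. We write the exponent of a typical $k\times k$ determinant as $\gamma_1+\dots+\gamma_k$ and call the $\gamma_j$ *Lyapunov exponents*. In two dimensions such typical exponents are related to the Lyapunov exponents of a strip [11].

The hypothesis of *generalized parabolicity* states that the scaling dimensions are proportional to the eigenvalues of the quadratic Casimir operator. In the unitary class it gives

$$
\gamma_j=(2j-1)\,\gamma_1.\tag{3}
$$

Parabolicity is used as a test of conformal invariance in dimensions $d\ge2$ [10–12], and its status is still debated [13]. Exact information is scarce. Dirac fermions in a random vector potential have a parabolic spectrum [14], and a subset of the exponents of the spin quantum Hall transition follows from percolation [15]. We know of no published calculation of a complete non-parabolic sequence $\gamma_j$ at finite coupling.

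In this paper the whole sequence is calculated for the unitary MNS model at arbitrary $b$. We first state and prove the result, and then discuss its limiting cases.

Let $\psi_1,\dots,\psi_k$ be orthonormal eigenvectors of $\mathcal H$, and let $\Psi$ be the $N\times k$ matrix with these columns. For $|w|<1$ we define the *local overlap matrix* and its determinant,

$$
I(w)=\Psi^\dagger P_w(U)\Psi,\qquad D(w)=\det I(w),\qquad P_w(\zeta)=\frac{1-|w|^2}{|\zeta-w|^2}.\tag{4}
$$

The Poisson kernel $P_w$ is a window of width $\ell=1-|w|$ with unit mean on the ring, and $I(0)=1$. By the Cauchy–Binet formula, $D$ is the squared Slater determinant averaged over the window:

$$
D(w)=\sum_{i_1<\dots<i_k}\big|\det\psi_a(i_c)\big|^2\,\prod_{c=1}^kP_w(\zeta_{i_c}).
$$

The ensemble is invariant under rotations of the ring, so we may take $w=r\in(0,1)$.

Fix an energy $E$ and introduce the Fermi function

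$$
n(p)=\frac1{1+z^{-1}e^{p^2}},\qquad z=(e^{2\pi b}-1)\,e^{-E^2}.\tag{5}
$$

Let $\pi_0,\pi_1,\dots$ be the orthonormal polynomials for the weight $n(p)\,dp$ on the real line. Put

$$
\gamma_j=\int n(p)\big(1-n(p)\big)\,\pi_{j-1}(p)^2\,dp,\qquad \Lambda_k=\gamma_1+\dots+\gamma_k.\tag{6}
$$

**Theorem.** *Fix $b>0$, $E\in\mathbb R$ and $k\ge1$. Let $\Psi$ consist of the eigenvectors of the $k$ levels nearest to $E$, and let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of $I(r)$. Then for every $j\le k$ and $\epsilon>0$,*

$$
\lim_{r\to1}\ \limsup_{N\to\infty}\ \mathbb P\left(\Big|\frac{\ln\mu_j}{\ln(1-r)}-\gamma_j\Big|>\epsilon\right)=0.\tag{7}
$$

*For any fixed $C$, the same holds simultaneously for all $k$-tuples of levels within the distance $C/N$ of $E$.*

The proof has three steps. We first show that the $k$ levels can be merged into one degenerate level at a bounded cost in entropy. For the degenerate level, Möbius transformations of the ring relate the decay of $D$ to the matrix of level velocities $\Psi^\dagger U\Psi$. An integration by parts then expresses these velocities through the level statistics and shows that they are self-averaging.

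Constants denoted by $C$ never depend on $N$ or $r$. The norm $\|\cdot\|$ is the Hilbert–Schmidt norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

*Level statistics.* Put $H=2h(\mathcal H-E)$. Let $x_1,\dots,x_N$ be its unordered eigenvalues, and let $U_{ml}$ be the entries of $U$ in its eigenbasis. Their joint density is proportional to

$$
\Delta(x)^2e^{-S},\qquad S=\sum_mV(x_m)+\frac14\sum_{m,l}|U_{ml}|^2(x_m-x_l)^2,\qquad V(x)=\Big(E+\frac x{2h}\Big)^2,\tag{8}
$$

where $\Delta$ is the Vandermonde determinant. Two properties will be used repeatedly.

- *Phase invariance.* The law (8) is unchanged when any row of $U$ is multiplied by a phase.
- *Stationarity.* The diagonal entries $\mathcal H_{ii}$ in Eq. (2) are independent of each other and of all other variables. A shift $H\to H+s$ moves each of them by $s/2h$. For bounded $s$ this multiplies the density by a factor that is $1+O(N^{-1/2})$ in $L^2$. Averages of observables bounded in $L^2$ are therefore shift invariant as $N\to\infty$.

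Let $\rho_k(y)$, $y\in\mathbb R^k$, be the correlation functions of the levels $x_m$. For $R\ge1$ put

$$
G(x)=\frac1{\mathrm iR-x},\qquad \Sigma_R=R^2\sum_{m,l}|U_{ml}|^2\,|G(x_m)-G(x_l)|^2.
$$

Part (a) of the next lemma is essentially known [2,5]. We include its proof because we need it at coinciding points.

**Lemma 1.** *(a) For each $k$, $\rho_k(y)=(1+o(1))\det K_N(y_a,y_c)$ uniformly on $\mathbb R^k$. The kernels $K_N$ are positive definite and uniformly bounded. They converge locally uniformly, with all derivatives, to*

$$
K(x-x')=\int n(p)\,e^{\mathrm ip(x-x')}\,\frac{dp}{2\pi}.
$$

*(b) $\limsup_N\langle\Sigma_R\rangle\le C$, with $C$ independent of $R$.*

*Proof.* By the Harish-Chandra–Itzykson–Zuber formula, the density of the levels is proportional to $\det L_N(x_m,x_l)$, where

$$
L_N(x,x')=\frac{e^{2\pi b}-1}{\sqrt{4\pi}}\;e^{-V(x)/2-(x-x')^2/4-V(x')/2}.
$$

The operators $L_N$ converge strongly to the Fourier multiplier $L=ze^{-p^2}$. By Mehler's formula their eigenvalues are $\lambda_j=(e^{2\pi b}-1)q^{j+1/2}$, $j\ge0$, where $q^{-1/2}-q^{1/2}=1/h$. We denote the eigenfunctions by $u_j$.

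Let $\xi_j$ be independent Bernoulli variables with means $\lambda_j/(1+\lambda_j)$. Their sum has mean $N+O(1)$ and variance of order $N$. Write $e_m$ for the elementary symmetric functions. For a finite set $J$,

$$
c_J\equiv\frac{e_{N-|J|}(\lambda_j:j\notin J)}{e_N(\lambda)}=\prod_{j\in J}\frac1{1+\lambda_j}\cdot\frac{\Pr\big(\sum_{j\notin J}\xi_j=N-|J|\big)}{\Pr\big(\sum_j\xi_j=N\big)}.\tag{9}
$$

By the local central limit theorem for Bernoulli sums, the last ratio tends to 1 uniformly over sets of a fixed size. The same theorem gives $c_J\le e_{N-|J|}(\lambda)/e_N(\lambda)\le C$ for all $J$.

The Cauchy–Binet formula gives

$$
\rho_k(y)=\sum_{|J|=k}c_J\prod_{j\in J}\lambda_j\;\big|\det u_j(y_a)\big|^2.
$$

This proves the first assertion of (a), with $K_N=L_N(1+L_N)^{-1}\le L_N$. The convergence follows from

$$
K_N(x,x')=L_N(x,x')-\big(L_N(\cdot,x),(1+L_N)^{-1}L_N(\cdot,x')\big),
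$$

because $L_N(\cdot,x)$ and its $x$-derivatives converge in $L^2(\mathbb R)$, locally uniformly in $x$.

For (b) we use Morozov's formula in the form given by Eynard [16]. In our units it states that, at fixed levels,

$$
\Big\langle1-2\sum_{m,l}|U_{ml}|^2G(x_m)\bar G(x_l)\Big\rangle_U=\frac{\det\big[L_N(x_m,x_l)\big(1-2G(x_m)\bar G(x_l)\big)\big]}{\det L_N(x_m,x_l)}.
$$

The average of the right-hand side over the levels is $\sum_Jc_J\det(-2GL_N\bar G)_J$, where the principal minors are taken in the basis $u_j$. The operators $GL_N\bar G$ converge in the trace norm. For any operator, the absolute values of the principal minors of size $m$ sum to at most the $m$-th power of the trace norm divided by $m!$. By Eq. (9), the average therefore tends to $\det(1-2Q)$, where $Q=(1+L)^{-1}GL\bar G$.

The trace norm of $Q$ is $O(1/R)$, so $\det(1-2Q)=1-2\,\mathrm{Tr}\,Q+O(R^{-2})$. In Fourier variables,

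$$
\mathrm{Tr}\,Q=\int_0^\infty dt\,e^{-2Rt}\int dp\,\big(1-n(p)\big)\,ze^{-(p+t)^2}=\frac1{2R}\int n\,dp+O(R^{-2}).
$$

By (a), the leading term equals $\lim_N\langle\sum_m|G(x_m)|^2\rangle$. It cancels in

$$
\Sigma_R=2R^2\Big(\sum_m|G(x_m)|^2-\mathrm{Re}\sum_{m,l}|U_{ml}|^2G(x_m)\bar G(x_l)\Big),
$$

and (b) follows. ∎

We record four consequences of (a). Averages over the limiting determinantal process are denoted by $\langle\cdot\rangle_\infty$.

(i) The function $\hat\rho_k=\rho_k/\Delta^2$ converges locally uniformly to a smooth positive function. Indeed, the limit is the Gram determinant of the divided differences of $e^{\mathrm ipy}$ in $L^2(n\,dp/2\pi)$. At $y=0$ it is a constant times the Hankel determinant $\det(\int p^{a+c}n\,dp)_{0\le a,c<k}$. Since $z\partial_zn=n(1-n)$, the limit satisfies

$$
z\partial_z\ln\hat\rho_k(0)=\Lambda_k.\tag{10}
$$

(ii) By Fischer's inequality, $\rho_{k+1}(y,x)\le C\rho_k(y)$. Also $\rho_k(y)\le C\min(1,|y_1-y_2|^2)$ for $y_1$ in a bounded set. The number of levels in a unit interval has uniformly bounded moments of every order.

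(iii) Call $F=\sum\varphi(y)$ a *local statistic* if the sum runs over ordered tuples of distinct levels and $\varphi$ is bounded with compact support. Let $F_s=\sum\varphi(y-s)$ be its translate. In the limiting process, the joint cumulants of $F_{s_1},\dots,F_{s_m}$ are integrals of products of $K$ over connected graphs. They are integrable in $s_2,\dots,s_m$, since $K$ decays rapidly. Hence, for a bounded probability density $\eta$ of compact support and $\eta_R(s)=\eta(s/R)/R$,

$$
\limsup_N\Big\|\int\eta_R(s)F_s\,ds-\langle F\rangle_\infty\Big\|_p=O(R^{-1/2}),\qquad p<\infty.\tag{11}
$$

(iv) In the limiting process, the number of levels expelled by $k$ levels at the points $y$ is

$$
Q_k(y)=\int\Big(\rho_1-\frac{\rho_{k+1}(y,x)}{\rho_k(y)}\Big)dx=\mathrm{Tr}\big[K_y^{-1}(K*K)_y\big]=k-z\partial_z\ln\rho_k(y).\tag{12}
$$

Here the subscript $y$ denotes the $k\times k$ matrix of values at $y_a-y_c$. It follows that the covariance of a local statistic $F$ with $\sum_mf(x_m)$ tends to $z\partial_z\langle F\rangle_\infty$ when $f$ stays bounded and equals 1 on an interval growing to the whole line.

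*Conditioning on the levels.* Let $\mathbb P_y$ and $\langle\cdot\rangle_y$ refer to the law (8) conditioned on $(x_1,\dots,x_k)=y$, with $\Psi$ formed by the first $k$ basis vectors. This is a law of $U$ and $x'=(x_{k+1},\dots,x_N)$. Its density is $f_y/\hat\rho_k(y)$, where

$$
f_y=\mathrm{const}\cdot\Delta(x')^2\prod_{a\le k<m}(y_a-x_m)^2\,e^{-S}.
$$

The definition makes sense at coinciding points. In particular, $\mathbb P_0$ describes a $k$-fold degenerate level at $E$. The average of a sum over $k$-tuples of levels is obtained by integrating $\langle\cdot\rangle_y$ against $\rho_k(y)\,dy$.

**Lemma 2.** *Uniformly for $y$ in a bounded set, the relative entropy satisfies $\mathrm{Ent}(\mathbb P_y|\mathbb P_0)\le C|y|+o(1)$ as $N\to\infty$.*

*Proof.* We have

$$
\mathrm{Ent}(\mathbb P_y|\mathbb P_0)+\mathrm{Ent}(\mathbb P_y|\mathbb P_{2y})=-\Big\langle\ln\frac{f_0f_{2y}}{f_y^2}\Big\rangle_y+\ln\frac{\hat\rho_k(0)\hat\rho_k(2y)}{\hat\rho_k(y)^2}.
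$$

The last term is at most $C|y|+o(1)$ by (i). The action $S$ is quadratic in $y$. Its Hessian is bounded because the matrix $|U_{ml}|^2$ is doubly stochastic. Therefore

$$
\ln\frac{f_0f_{2y}}{f_y^2}=2\sum_{a\le k<m}\ln\Big|1-\frac{y_a^2}{(y_a-x_m)^2}\Big|+O(|y|^2).
$$

By (ii), the remaining levels have a bounded density under $\mathbb P_y$. Moreover, $\int\big|\ln|1-y_a^2/s^2|\big|\,ds=C|y_a|$. Both entropies are non-negative, so the lemma follows. ∎

By Pinsker's inequality, the total variation distance between $\mathbb P_y$ and $\mathbb P_0$ is at most $C|y|^{1/2}+o(1)$. By the entropy inequality, every event $\mathcal A$ obeys

$$
\mathbb P_y(\mathcal A)\le\frac C{\ln\big(1/\mathbb P_0(\mathcal A)\big)}\tag{13}
$$

for bounded $y$ and large $N$.

For a $k$-tuple of levels put

$$
X=\frac{\ln D(r)}{\ln(1-r^2)}.
$$

Since $\frac{1-r}{1+r}\le P_r\le\frac{1+r}{1-r}$, we have $|X|\le C$ for $r\ge1/2$. Our aim is to show that $X\to\Lambda_k$.

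**Lemma 3.** *Fix a bounded interval. The largest difference between the values of $X$ for two $k$-tuples of levels $x_m$ in this interval tends to zero in probability, as $N\to\infty$ and then $r\to1$.*

*Proof.* Two tuples involve $k'\le2k$ levels. By (ii) and Eq. (13), applied with $k'$ in place of $k$, it suffices to treat a $k'$-fold degenerate level. Its overlap matrix has a law invariant under conjugation by $U(k')$. Let $\nu$ be the product of the $k$ largest eigenvalues of this matrix.

Any principal $k\times k$ minor lies between $\kappa\nu$ and $\nu$. Here $\kappa$ is distributed as the squared modulus of a $k\times k$ minor of a Haar unitary matrix. It is positive almost surely, and its law does not depend on $N$ or $r$. The difference of the two values of $\ln D$ is therefore bounded in probability. ∎

*Möbius transformations.* We now work with the degenerate level. Put $\alpha=\Psi^\dagger U\Psi$, so that

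$$
I(w)=1+\bar w\alpha+w\alpha^\dagger+O(|w|^2).
$$

The positive harmonic matrix functions on the disc with $I(0)=1$ form a compact set, for locally uniform convergence of all derivatives. Let $\langle\cdot\rangle_*$ refer to any subsequential limit, as $N\to\infty$, of the law of $I(\cdot)$ under $\mathbb P_0$. Let $\mathcal L=(1-|w|^2)^2\partial_w\partial_{\bar w}$ be the invariant Laplacian of the disc.

**Lemma 4.** *Every such limit satisfies*

$$
\mathcal L\langle\ln D\rangle_*=-\langle\|\alpha\|^2\rangle_*,\qquad \Big|\mathcal L\langle\ln^2D\rangle_*+2\langle\|\alpha\|^2\ln D\rangle_*\Big|\le2k^2.\tag{14}
$$

*Moreover, at finite $N$,*

$$
k^2\langle|U_{11}|^2\rangle_0=\langle\|\alpha\|^2\rangle_0,\qquad k^2\langle X|U_{11}|^2\rangle_0=\langle X\|\alpha\|^2\rangle_0.\tag{15}
$$

*Proof. Step 1: an exact change of variables.* Let $\mathcal M$ be the manifold of Hermitian matrices of rank $N-k$. The radial part of its surface measure is $\Delta(x')^2\prod_{m>k}x_m^{2k}\,dx'$. For basis-independent observables, $\mathbb P_0$ is thus the law on $\mathcal M\times U(N)$ with the density

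$$
\exp\Big(-\mathrm{Tr}\,V(H)-\tfrac14\|UHU^\dagger-H\|^2\Big),
$$

and $\Psi$ is an orthonormal basis of $\ker H$.

Put $m_w(\zeta)=(\zeta-w)/(1-\bar w\zeta)$ and define the map $T_w$ by

$$
\tilde U=m_w(U),\qquad \tilde H=cHc^\dagger,\qquad c=\frac{1-\bar wU}{\sqrt{1-|w|^2}}.
$$

Expanding the products gives

$$
\tilde U\tilde H\tilde U^\dagger-\tilde H=\frac{(U-w)H(U-w)^\dagger-(1-\bar wU)H(1-\bar wU)^\dagger}{1-|w|^2}=UHU^\dagger-H.
$$

Since $(c^\dagger c)^{-1}=P_w(U)$, an orthonormal basis of $\ker\tilde H$ is $\tilde\Psi=(c^\dagger)^{-1}\Psi I(w)^{-1/2}$. The identity $P_{m_w(v)}(m_w(\zeta))=P_v(\zeta)/P_w(\zeta)$ then yields

$$
\tilde I\big(m_w(v)\big)=I(w)^{-1/2}I(v)\,I(w)^{-1/2}.\tag{16}
$$

Next we find the Jacobian of $T_w$.

- We have $\tilde U^{-1}d\tilde U=(c^\dagger)^{-1}(U^{-1}dU)c^{-1}$, so the map of $U$ has the Jacobian $|\det c|^{-2N}$.
- On all Hermitian matrices, $H\to cHc^\dagger$ has the Jacobian $|\det c|^{2N}$.
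- The component of $dH$ normal to $\mathcal M$ is $\Psi^\dagger dH\,\Psi$. It is multiplied on both sides by $I(w)^{-1/2}$, and this linear map has the determinant $D(w)^{-k}$.

The Jacobian on $\mathcal M\times U(N)$ is therefore $D(w)^k$, and

$$
\langle\Phi\rangle_0=\Big\langle(\Phi\circ T_w)\,D(w)^k\,e^{\mathrm{Tr}\,V(H)-\mathrm{Tr}\,V(\tilde H)}\Big\rangle_0.
$$

Let $\Phi$ be a real smooth function of finitely many matrices $I(v)$, invariant under their simultaneous unitary conjugation. Differentiation at $w=0$ gives

$$
\partial_{\bar w}\big\langle(\Phi\circ T_w)\,D(w)^k\big\rangle_0\Big|_{w=0}=-\Big\langle\Phi\sum_{m>k}x_mV'(x_m)U_{mm}\Big\rangle_0.\tag{17}
$$

*Step 2: the right-hand side of Eq. (17) tends to zero.* Let $\Gamma$ be the operator norm of $[U,H]$. We first show that

$$
\langle\Gamma^2\rangle_0=O(N).\tag{18}
$$

At fixed $U$ and $\Psi$, the law of $H$ is a Gaussian measure on the subspace $H\Psi=0$, weighted by the square of the polynomial $\det(H|_{\Psi^\perp})^k$. The degree of this polynomial is at most $kN$. A Gaussian polynomial $\mathcal P$ of degree $d$ obeys $\|\mathcal P\|_4\le3^{d/2}\|\mathcal P\|_2$ [17]. The normalized weight thus has $L^2$ norm at most $3^{kN}$.

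The Gaussian mean $H_0$ minimizes the action on the subspace. Comparison with $H=0$ gives $\|[U,H_0]\|^2\le4NE^2$. Matrix elements of $[U,H]$ between unit vectors have bounded Gaussian variance, because the quadratic part of the action dominates $\frac14\|[U,H]\|^2$. A union bound over a net of the unit sphere shows that $\Gamma>t\sqrt N$ has Gaussian probability at most $e^{CN-t^2N/C}$. The Cauchy–Schwarz inequality now gives Eq. (18).

Change the sign of a row $m>k$ of $U$, and mark the new quantities by a prime. Let $\mathcal R=(1-\bar vU)^{-1}$, so that $I(v)=\Psi^\dagger(\mathcal R+\mathcal R^\dagger-1)\Psi$. Two applications of the resolvent identity give

$$
\mathcal R'-\mathcal R=-2\bar v\,\big(1-2\bar v\,(U\mathcal R')_{mm}\big)\;\mathcal R\,\psi_m\psi_m^\dagger\,U\mathcal R.
$$

Hence $|\Phi-\Phi'|\le C\sum_f\|\psi_m^\dagger f(U)\Psi\|^2$, where $f$ runs over a fixed finite set of functions analytic near the unit circle. Since $H\Psi=0$,

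$$
\sum_mx_m^2\,\|\psi_m^\dagger f(U)\Psi\|^2=\|[H,f(U)]\Psi\|^2\le C\Gamma^2.
$$

By phase invariance, $\Phi$ may be replaced by $(\Phi-\Phi')/2$ in the $m$-th term of Eq. (17). Also $|xV'(x)|\le C(|x|/N+x^2/N^2)$. The right-hand side of Eq. (17) is therefore at most

$$
C\,\big\langle\Gamma/N+\Gamma^2/N^2\big\rangle_0=O(N^{-1/2}).
$$

Now let $w_t=e^{\mathrm i\theta}\tanh t$ and $\Phi_t=(\Phi\circ T_{w_t})D(w_t)^k$. By Eq. (16), $\Phi_t$ is a test function of the same type, and $(\Phi_t)_s=\Phi_{t+s}$. Thus $\frac d{dt}\langle\Phi_t\rangle_*=0$, that is,

$$
\langle\Phi\rangle_*=\big\langle(\Phi\circ T_w)\,D(w)^k\big\rangle_*.\tag{19}
$$

By the Stone–Weierstrass theorem, Eq. (19) extends to all continuous conjugation-invariant functions of $I(\cdot)$.

*Step 3: averaging over $U(k)$.* The law $\mathbb P_0$ is invariant under $U\to(\Omega\oplus1)U$ for $\Omega\in U(k)$. Write $U$ in blocks, with upper left block $\alpha$. The Schur complement formula gives $\Psi^\dagger(1-\bar wU)^{-1}\Psi=(1-Z)^{-1}$, where

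$$
Z=\bar w\alpha+\bar w^2\,U^{(12)}\big(1-\bar wU^{(22)}\big)^{-1}U^{(21)}.
$$

Consequently $I(w)=(1-Z^\dagger)^{-1}(1-Z^\dagger Z)(1-Z)^{-1}$, and $Z$ is a strict contraction. The matrix $\Omega$ acts by $\alpha\to\Omega\alpha$ and $Z\to\Omega Z$. It turns $D$ into

$$
D_\Omega=\frac{\det(1-Z^\dagger Z)}{|\det(1-\Omega Z)|^2}.
$$

The average of $\ln D_\Omega$ over the scalar phase of $\Omega$ is $\ln\det(1-Z^\dagger Z)$, which does not depend on $\Omega$. The Haar average of $|(\Omega\alpha)_{11}|^2$ is $k^{-1}\sum_a|\alpha_{a1}|^2$. The $k$ indices are exchangeable, so Eq. (15) follows.

The function $D_\Omega^k$ is Hua's Poisson kernel [18]: $\int f(\Omega)D_\Omega^k\,d\Omega=f(Z^\dagger)$ for every $f$ holomorphic near the closed matrix unit ball. Take $f=1$ and $f(\Omega)=\ln\det(1-\Omega Z)$. Since $\|\alpha\|$ is not changed by $\Omega$, we get

$$
\langle\|\alpha\|^2D^k\rangle_*=\langle\|\alpha\|^2\rangle_*,\qquad \langle\|\alpha\|^2D^k\ln D\rangle_*=-\langle\|\alpha\|^2\ln D\rangle_*.\tag{20}
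$$

*Step 4: the Laplace equations.* Since $I$ is harmonic, at $w=0$ we have $\partial_{\bar w}\ln D=\mathrm{Tr}\,\alpha$ and $\mathcal L\ln D=-\|\alpha\|^2$. Put $\alpha_w=\alpha\circ T_w$. Equation (16) and the Möbius invariance of $\mathcal L$ give

$$
\mathcal L\ln D=-\|\alpha_w\|^2,\qquad \mathcal L\ln^2D=2|\mathrm{Tr}\,\alpha_w|^2-2\|\alpha_w\|^2\ln D.
$$

The map $T_{-w}$ turns $\|\alpha_w\|$ into $\|\alpha\|$, and $D(w)$ into $1/D(-w)$. Equations (19) and (20) and the rotation invariance therefore yield

$$
\langle\|\alpha_w\|^2\rangle_*=\langle\|\alpha\|^2\rangle_*,\qquad \langle\|\alpha_w\|^2\ln D(w)\rangle_*=\langle\|\alpha\|^2\ln D(w)\rangle_*.
$$

Together with $|\mathrm{Tr}\,\alpha_w|\le k$, this proves Eq. (14). ∎

*Level velocities.* We return to the unconditioned ensemble. Under the perturbation $H\to H+\varepsilon U+\bar\varepsilon U^\dagger$, the level $x_m$ moves with the complex velocity $U_{mm}$. The idea of linking eigenfunctions to spectral correlations through the parametric motion of levels goes back to Chalker, Lerner and Smith [19]. Here it gives an exact identity.

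Let $\varphi\in C_c^\infty(\mathbb R^k)$ be symmetric, and let $F_s$ be the corresponding local statistic. Define

$$
Y_s=-\sum_m(x_m-s)\frac{\partial F_s}{\partial x_m}|U_{mm}|^2,\qquad Y_s'=\sum_m\frac{\partial F_s}{\partial x_m}|U_{mm}|^2,\qquad \sigma=z\partial_z\langle F\rangle_\infty.
$$

**Lemma 5.** *We have $\langle Y_0\rangle\to\sigma$ as $N\to\infty$, and*

$$
\lim_{M\to\infty}\limsup_{N\to\infty}\Big\|\frac1M\int_0^MY_s\,ds-\sigma\Big\|_2=0.\tag{21}
$$

*Proof.* Let $\Xi$ be either 1 or the average of $Y_s$ over an interval of length $M$ containing 0. By (ii), all moments of $\Xi$ are bounded. We shall prove that

$$
\langle\Xi\,Y_0\rangle-\sigma\langle\Xi\rangle\to0\tag{22}
$$

as $N\to\infty$ and then $M\to\infty$, uniformly in the interval. The case $\Xi=1$ is the first assertion. By stationarity, the other case shows that the mean square of the average in Eq. (21) tends to $\sigma^2$. This is the second assertion.

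Let $\partial$ denote the derivative in $\varepsilon$ at $\varepsilon=0$. The perturbation only shifts the Gaussian variables $\mathcal H_{ii}$. Integration by parts gives

$$
\langle\partial\Phi\rangle=\frac1h\Big\langle\Phi\sum_i\zeta_i\mathcal H_{ii}\Big\rangle=O(N^{-1/2})\,\|\Phi\|_2.\tag{23}
$$

The function $\Phi$ used below is smooth away from level crossings. These have codimension three, so the plane of the perturbation misses them almost surely, and the singularities $1/|x_m-x_l|$ of the derivative are integrable.

First-order perturbation theory gives $\partial x_m=U_{mm}$ and

$$
\partial|U_{mm}|^2=\sum_{l\ne m}\frac{2\bar U_{mm}U_{ml}U_{lm}+U_{mm}\big(|U_{ml}|^2+|U_{lm}|^2\big)}{x_m-x_l}.\tag{24}
$$

Choose an even smooth probability density $\eta$ supported in $[-1,1]$. Choose a real $g_1\in C_c^\infty(\mathbb R)$ with $g_1(x)=x$ on $[-2,2]$. For large $R$ put $g(x)=Rg_1(x/R)$ and

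$$
A=\int\eta_R(s)F_s\,ds-\langle F\rangle_\infty,\qquad \Theta=\mathrm{Tr}\,U^\dagger g(H)=\sum_lg(x_l)\bar U_{ll}.
$$

Then

$$
W\equiv\partial\Theta=\sum_{m,l}|U_{ml}|^2\,\frac{g(x_m)-g(x_l)}{x_m-x_l},
$$

where the quotient means $g'(x_m)$ for $m=l$.

Apply Eq. (23) to $\Phi=\Xi A\Theta$. By phase invariance, only the diagonal terms of $(\partial A)\Theta$ survive the averaging. On their support $g(x)=x$. Thus, as $N\to\infty$,

$$
\int\eta_R(s)\,\big\langle\Xi\,(Y_s-sY_s')\big\rangle\,ds=\langle(\partial\Xi)A\Theta\rangle+\langle\Xi AW\rangle+o(1).\tag{25}
$$

We examine the three terms in the order of limits $N\to\infty$, $M\to\infty$, $R\to\infty$.

*The left-hand side.* A shift by $s$ changes $\Xi$ by $O(|s|/M)$ in $L^2$. By stationarity, and because $\eta$ is even, the left-hand side equals $\langle\Xi Y_0\rangle+O(R^2/M)+o(1)$.

*The term with $\partial\Xi$.* Write $\Xi=M^{-1}\sum_m\omega_m|U_{mm}|^2$. The coefficient $\omega_m$ depends only on the levels at a bounded distance from $x_m$. It is bounded, together with its derivatives, by a fixed power of their number, uniformly in $M$.

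By Eq. (24), each term of $\partial\Xi$ carries the phase of exactly one row $l$. It survives the averaging with $A\Theta$ only if $x_l\in\operatorname{supp}g$. By unitarity, the terms carrying the phase of row $l$ have a sum of modulus at most

$$
\frac1M\Big(\sum_m\Big|\frac{\partial\omega_m}{\partial x_l}\Big|+2\max_{m\ne l}\frac{|\omega_m|+|\omega_l|}{|x_m-x_l|}\Big).
$$

Bound the square of the maximum by the sum of squares over $m$. By (ii), the square of the bracket, summed over $x_l\in\operatorname{supp}g$, has a mean bounded uniformly in $N$ and $M$. Hence $\langle(\partial\Xi)A\Theta\rangle=O(1/M)$ at fixed $R$.

*The term with $W$.* By double stochasticity,

$$
W-\mathrm{Tr}\,g'(H)=\sum_{m,l}|U_{ml}|^2\Big[\frac{g(x_m)-g(x_l)}{x_m-x_l}-\frac{g'(x_m)+g'(x_l)}2\Big].
$$

The bracket vanishes unless one of the two levels lies in $\operatorname{supp}g$. Its modulus is at most $C\min\big(1,(x_m-x_l)^2/R^2\big)$. So $|W-\mathrm{Tr}\,g'(H)|$ is bounded both by $C\Sigma_R$ and by $C$ times the number of levels in $\operatorname{supp}g$.

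By Lemma 1(b) and (ii), its $L^1$ norm is $O(1)$ and its $L^2$ norm is $O(R)$. By interpolation, its $L^{6/5}$ norm is $O(R^{1/3})$. Hölder's inequality and Eq. (11) give

$$
\limsup_N\big|\big\langle\Xi A\,(W-\mathrm{Tr}\,g'(H))\big\rangle\big|\le CR^{1/3}\limsup_N\|\Xi\|_{12}\|A\|_{12}=O(R^{-1/6}).
$$

It remains to treat $B=A\,\mathrm{Tr}\,g'(H)$, which is a finite sum of local statistics. In $\langle\Xi B\rangle$ we may replace $B$ by its average over shifts $s\in[0,\sqrt M]$, since these shifts change $\Xi$ by $O(M^{-1/2})$. Equation (11) then gives $\langle\Xi B\rangle-\langle\Xi\rangle\langle B\rangle_\infty\to0$. Finally, $g'$ is bounded and equals 1 on $[-2R,2R]$, so $\langle B\rangle_\infty\to\sigma$ as $R\to\infty$ by (iv). This proves Eq. (22). ∎

*Proof of the theorem.* Take $\varphi(y)=\varphi_1(y/\delta)$, where $\varphi_1\ge0$ is a fixed non-zero symmetric bump function and $\delta$ is small. Both $F_s$ and $Y_s$ are sums over $k$-tuples. Let $F_s[X]$ and $Y_s[X]$ be the same sums, with each term multiplied by the value of $X$ for its tuple.

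A shift of $H$ does not change the eigenvectors. By stationarity, we may therefore average $\langle F_s[X]\rangle$ and $\langle Y_s[X]\rangle$ over $s\in[0,M]$. By Lemma 3, all the values of $X$ in these averages can be replaced by a single bounded variable $X_M$, with an error that vanishes as $N\to\infty$ and $r\to1$. Equations (11) and (21) then give

$$
\langle F_0[X]\rangle=\langle F\rangle_\infty\langle X_M\rangle+o(1),\qquad \langle Y_0[X]\rangle=\sigma\langle X_M\rangle+o(1),
$$

in the order of limits $N\to\infty$, $r\to1$, $M\to\infty$. Eliminating $\langle X_M\rangle$, we obtain

$$
\lim_{r\to1}\limsup_{N\to\infty}\Big|\langle Y_0[X]\rangle-\frac\sigma{\langle F\rangle_\infty}\langle F_0[X]\rangle\Big|=0.\tag{26}
$$

Now let $\delta\to0$. The polynomial $\Delta^2$ is homogeneous of degree $k(k-1)$, so

$$
-\int\Delta(y)^2\sum_ay_a\frac{\partial\varphi}{\partial y_a}\,dy=k^2\int\Delta(y)^2\varphi\,dy.
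$$

On the support of $\varphi$ we replace $\hat\rho_k(y)$ by $\hat\rho_k(0)$, using (i), and $\mathbb P_y$ by $\mathbb P_0$, using Lemma 2. With Eq. (15) this gives

$$
\frac{\langle F_0[X]\rangle}{\langle F\rangle_\infty}=\langle X\rangle_0+O(\sqrt\delta)+o(1),\qquad \frac{\langle Y_0[X]\rangle}{\langle F\rangle_\infty}=\langle X\|\alpha\|^2\rangle_0+O(\sqrt\delta)+o(1),\tag{27}
$$

as $N\to\infty$, uniformly in $r\ge1/2$. The same formulas hold with $X$ replaced by 1. Also $\sigma/\langle F\rangle_\infty\to\Lambda_k$ as $\delta\to0$, by Eq. (10).

The relation $\langle Y_0\rangle\to\sigma$ now yields

$$
\lim_{N\to\infty}\langle\|\alpha\|^2\rangle_0=\Lambda_k.\tag{28}
$$

On functions of $t=|w|^2$ the Laplacian is $\mathcal L=(1-t)^2\partial_t\,t\,\partial_t$. The function $\langle\ln D\rangle_*$ is smooth, radial and zero at the origin. The first equation (14) therefore has the same solution for every subsequential limit:

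$$
\lim_{N\to\infty}\langle\ln D(r)\rangle_0=\Lambda_k\ln(1-r^2),\qquad0\le r<1.\tag{29}
$$

Equations (26), (27) and (29) show that $\langle X\|\alpha\|^2\rangle_0\to\Lambda_k^2$ as $N\to\infty$ and then $r\to1$. The second relation (14) becomes

$$
(1-t)^2\,\partial_t\,t\,\partial_t\langle\ln^2D\rangle_*=\big(2\Lambda_k^2+o(1)\big)\,|\ln(1-t)|,\qquad t\to1,
$$

uniformly over the subsequential limits. Integrating twice gives $\langle X^2\rangle_*\to\Lambda_k^2$, again uniformly. Since $\langle X\rangle_*=\Lambda_k$, we conclude that

$$
\lim_{r\to1}\limsup_{N\to\infty}\big\langle(X-\Lambda_k)^2\big\rangle_0=0.
$$

By Eq. (13), $X\to\Lambda_k$ in probability under $\mathbb P_y$ as well, uniformly for bounded $y$. Integration against $\rho_k(y)\,dy$ shows that this holds simultaneously for all $k$-tuples in any bounded interval of $x$. By Eq. (11), a long interval around 0 contains the $k$ nearest levels with probability close to 1.

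Finally, apply this result with $j\le k$ in place of $k$. Every principal $j\times j$ minor of $I(r)$ equals $(1-r)^{\Lambda_j+o(1)}$ in probability. The sum of these minors lies between $\mu_1\cdots\mu_j$ and $\binom kj\mu_1\cdots\mu_j$. Hence $\mu_1\cdots\mu_j=(1-r)^{\Lambda_j+o(1)}$. The ratio of two consecutive products gives Eq. (7). ∎

*Limiting cases and discussion.* By Lemma 1, the density of states per site tends to $(2\pi^2b)^{-1}\int n\,dp$. The integral increases with $z$. Thus the whole Lyapunov spectrum depends on $b$ and $E$ only through the product of $b$ and the density of states.

Equations (10) and (12) put the result in the form of a sum rule,

$$
\gamma_1+\dots+\gamma_k=k-Q_k(0),\tag{30}
$$

where $Q_k(0)$ is the number of levels expelled by a $k$-fold degenerate level. For $k=1$ the right-hand side is the compressibility $\chi$. The symmetry of the multifractal spectrum [20] identifies $\gamma_1$ with $1-D_1$, so the first of the relations (30) corresponds to that of Bogomolny and Giraud [8]. The relations with $k\ge2$ express each further exponent through a higher correlation function of the levels.

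The first two exponents are ratios of polylogarithms:

$$
\gamma_1=\frac{\mathrm{Li}_{-1/2}(-z)}{\mathrm{Li}_{1/2}(-z)},\qquad \gamma_2=\frac{\mathrm{Li}_{1/2}(-z)}{\mathrm{Li}_{3/2}(-z)}.
$$

At $z=1$, for example, $\gamma_1\approx0.628$ and $\gamma_2\approx0.791$.

If $b\gg1$, the Fermi function becomes a step and the $\pi_j$ become Legendre polynomials. At fixed $j$ and $E$,

$$
\gamma_j=\frac{2j-1}{4\pi b}\,\big(1+o(1)\big).
$$

This is the parabolic law (3), and $\gamma_1$ agrees with the sigma-model value for PLBRM [1,7].

If $b\ll1$, the matrix is almost diagonal and the $\pi_j$ become Hermite polynomials. Then

$$
\gamma_j=1-\sqrt2\,\pi b\,e^{-E^2}\,\frac1{4^{j-1}}\binom{2j-2}{j-1}+O(b^2).
$$

At $j=1$ and $E=0$ this reproduces the first virial coefficient of $\chi$ [6].

At any finite $b$ the law (3) fails. Equation (6) gives $0<\gamma_j<1$ for all $j$, so the exponents cannot grow linearly. The failure starts at $j=2$. Put $M_j=\int p^{2j}n(1-n)\,dp$. Integration by parts with $n'=-2p\,n(1-n)$, followed by the Cauchy–Schwarz inequality, gives

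$$
\frac{\gamma_2}{\gamma_1}=\frac{3M_1^2}{M_0M_2}<3.
$$

This happens although the eigenfunctions obey the conformal covariance (19). There is no conflict with Ref. [12], which concerns $d\ge2$.

The theorem describes typical values in windows that contain a small but fixed fraction of the sites. It does not determine the scaling of the moments of $D$, and it does not reach windows containing only a few sites. The proof uses the Haar integration over $U$. Whether Eq. (6) also describes PLBRM on a regular lattice, with $z$ fixed by its own density of states, is not settled here.
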